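\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The size of per-class summaries for support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A globalized support vector machine (SVM) replaces each class by a summary whose size does not depend on the sample size. We study how many bits such summaries need in order to yield an $\eps$-optimal solution of the soft-margin SVM with regularization parameter $\lambda$. The data lie in the unit ball of $\R^n$, the parameters $\lambda,\eps$ are sufficiently small, and bounds are stated up to powers of $\Lambda=\log(1/(\lambda\eps))$. When the intercept is regularized and $n\geqslant C\Lambda$, the optimal size is $n\min\{1/(\lambda\eps),\sqrt{n/(\lambda\eps^3)}\}$. When the intercept is regularized and $n$ is fixed, it is $(\lambda\eps)^{-n/(n+1)}$, provided that $\lambda$ is fixed or $\lambda\geqslant\eps^{(n-1)^2/(n^2+6n+1)}$. Up to logarithms of the sample size, these results also determine the memory needed for one-pass SVM training in the same ranges, where the previous lower bound was $\eps^{-1/2}$. When the intercept is free, at least $\eps^{-2n(n+1)/(n^2+6n+1)}$ bits are needed for every fixed $n$. We prove that this exponent is exact for $n=3,4,5$ and fixed $\lambda$.
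\end{abstract}

\section{Introduction}\label{sec:intro}
The soft-margin support vector machine (SVM) \cite{cv} is a standard linear classifier. Its training problem has one constraint for each sample point, so for large datasets one would like to replace each class by a short description. The minimax probability machine \cite{mpm} keeps a mean and a covariance matrix. The globalized distributionally robust chance-constrained SVM of Li, Bao and Xing \cite{lbx} adds core sets near the expected classification hyperplane. The size of their model is independent of the sample size, and it competes well with the soft-margin SVM in their experiments. This raises a basic question. How much must be kept about each class if the SVM is to be solved to a prescribed accuracy?

Core vector machines \cite{cvm} find a small subset that determines a good classifier, but they consult both classes repeatedly. A summary formed from one class alone has to serve for every possible opposite class. The same difficulty arises when the data are read once, in an arbitrary order.

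Andoni, Burns, Li, Mahabadi and Woodruff \cite{ablmw} initiated the study of this one-pass problem, for the SVM with a regularized intercept. Let $n$ be the dimension, $\lambda$ the regularization parameter and $\eps$ the additive accuracy. A random sample of $O(1/(\lambda\eps))$ points suffices, and they asked how much memory is really needed. For fixed $\lambda$ they improved on sampling in dimensions one and two, with memory about $\eps^{-1/2}$ and $\eps^{-4/5}$. Their lower bounds for optimization do not exceed order $\eps^{-1/2}$ in any dimension, and we know of no later improvement.

More is known about preserving the \emph{value} of the objective at a given classifier. Li, Lin and Woodruff \cite{llw} showed that this takes about $\eps^{-2n/(n+3)}$ bits in fixed dimension. For high dimension see \cite{ablmw,lww}, and for recent sampling bounds see \cite{amop}. Such results give upper bounds for optimization. Their lower bounds do not carry over, since a near-optimal classifier can be found without knowing its objective value.

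We obtain three results. In each, the data lie in the unit ball, $\lambda$ and $\eps$ are sufficiently small, and powers of $\Lambda=\log(1/(\lambda\eps))$ are ignored.
\begin{itemize}
\item Let the intercept be regularized and let $n\geqslant C\Lambda$. The optimal summary size is
\[
n\cdot\min\Big\{\frac1{\lambda\eps},\ \sqrt{\frac{n}{\lambda\eps^3}}\Big\}
\]
bits (Theorems \ref{thm:hu} and \ref{thm:hl}). Thus no summary improves on a uniform sample of the right size. The familiar sample size $1/(\lambda\eps)$ is the right one for $n\geqslant\eps/\lambda$ and is too large well below this threshold.
\item Let the intercept be regularized and let $n$ be fixed. Then $(\lambda\eps)^{-n/(n+1)}$ bits suffice. They are necessary if $\lambda$ is fixed or $\lambda\geqslant\eps^{(n-1)^2/(n^2+6n+1)}$ (Theorems \ref{thm:fu} and \ref{thm:fl}). For fixed $\lambda$ and $n\geqslant2$, optimization is therefore polynomially cheaper than both sampling and value estimation.
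\item Let the intercept be free, as in \cite{cv,lbx}, and let $n$ be fixed. Then $\eps^{-\alpha_n}$ bits are necessary, where
\[
\alpha_n=\frac{2n(n+1)}{n^2+6n+1}.
\]
For $n=3,4,5$ and fixed $\lambda$ they are also sufficient, which gives the exact exponents $6/7$, $40/41$ and $15/14$ (Theorems \ref{thm:fl} and \ref{thm:free}). For fixed $\lambda$ and $n\geqslant2$, a free intercept thus costs polynomially more than a regularized one.
\end{itemize}
All lower bounds hold for randomized one-pass algorithms, even if the second class has only two distinct points. The first two upper bounds can be attained in one pass, with an overhead polylogarithmic in the sample size.

Several ideas come from earlier work. The spectrum of a kernel on the discrete cube was used for sketching lower bounds in \cite{lww}. In fixed dimension we combine Alexander's discrepancy estimate \cite{alex} with Diophantine approximation, which supplies empty slabs across which the hinge loss is linear. The matching upper bound halves the data repeatedly, as in the approximation of zonoids \cite{mat}. It controls nearly empty slabs by the high--low method of incidence geometry \cite{gsw,cpz}.

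Section \ref{sec:model} defines the problem. Sections \ref{sec:high} and \ref{sec:fixed} treat high and fixed dimension. Section \ref{sec:cons} lists the cases that remain open.

\emph{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A \emph{wedge} is an intersection of two open or closed halfspaces. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section \ref{sec:high} and may depend on $n$ in Section \ref{sec:fixed}. Throughout, $0<\lambda,\eps\leqslant c_0$ for a sufficiently small constant $c_0$ of the same kind.

\section{Globalized SVM and summary size}\label{sec:model}
A dataset consists of $N_1$ points with label $y_1=1$ and $N_2$ points with label $y_2=-1$ in the unit ball of $\R^n$. Repetitions are allowed. Let $N=N_1+N_2$, and let the measure $\mu_k$ give weight $1/N$ to each point of class $k$. The SVM objective is
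\begin{equation}\label{eq:svm}
F(w,b)=\frac\lambda2\big(\|w\|^2+\kappa b^2\big)+\sum_{k=1}^2\int\big(1-y_k(w^\top x+b)\big)_+\,d\mu_k(x).
\end{equation}
The choice $\kappa=1$ is the problem of \cite{ablmw}, and $\kappa=0$ gives a free intercept. A point $v=(w,b)$ is \emph{$\eps$-optimal} if $F(v)\leqslant\min F+\eps$.

A \emph{globalized scheme of size $S$} encodes each class separately into $S$ bits. A decoder receives the two strings and must output an $\eps$-optimal point with probability at least $2/3$, for every dataset. The numbers $N_1,N_2$ and the random bits are public, and computation is not restricted. Let $S_\kappa(n,\lambda,\eps)$ be the smallest possible size.

Our lower bounds allow the decoder to see class 2 in full. They therefore apply to the memory of one-pass algorithms: read class 1 first, and use the memory state as its summary.

For the upper bounds, put $R=\sqrt{2/\lambda}$. Since $F(0,0)=1$, the set
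\[
\Omega=\{(w,b):\|w\|\leqslant R,\ |b|\leqslant R+1\}
\]
contains a minimizer of $F$. Our decoders output points of $\Omega$. Moving every data point by at most $\eps/(4R)$ changes $F$ by at most $\eps/4$ on $\Omega$. After halving $\eps$, we may thus assume that the data lie in a fixed net of the unit ball, so that one point takes $Cn\Lambda$ bits.

\section{Summary size in high dimension}\label{sec:high}
In this section let
\[
m^*=\min\Big\{\frac1{\lambda\eps},\ \sqrt{\frac n{\lambda\eps^3}}\Big\}.
\]

\subsection{Upper bound based on sampling}
\begin{theorem}\label{thm:hu}
For every $n$, we have $S_1(n,\lambda,\eps)\leqslant Cnm^*\Lambda^2$. The same number of bits, plus $O(\log N)$, suffices for a one-pass algorithm.
\end{theorem}
\begin{proof}
We show that the minimizer of the objective $\hat F$ of $m\leqslant Cm^*\Lambda$ independent uniform samples is $\eps$-optimal with probability at least $2/3$. This suffices. Each class can store $m$ samples, and the decoder can mix them by drawing labels with probabilities $N_k/N$. In a stream one uses reservoir sampling.

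The expected excess of the sample minimizer is $O(1/(\lambda m))$, by the stability bound for Lipschitz, strongly convex objectives \cite{ssss}. This settles the case $n\geqslant\eps/\lambda$. Assume now that $n<\eps/\lambda$, and take $m=\lceil Cm^*\Lambda\rceil$.

Let $v^*$ minimize $F$. The set $\mathcal K$ of $\eps$-optimal points lies within distance $\rho=\sqrt{2\eps/\lambda}$ of $v^*$. For a labelled point put $z=y(x,1)$, and let
\[
g_v(z)=(1-v^\top z)_+-(1-v^{*\top}z)_+.
\]
Since $\min F\leqslant1$, we have $E|g_v|\leqslant3$ on $\mathcal K$. Fix the sample $z_1,\dots,z_m$ and put $Y=\sup_{v\in\mathcal K}m^{-1}\sum_i|g_v(z_i)|$.

In the seminorm $\max_i|v^\top z_i|$, the set $\mathcal K$ contains, for each $\delta\leqslant2\rho$, a $\delta$-net whose cardinality has logarithm at most
\[
\mathcal H(\delta)=C\min\{n\log(4\rho/\delta),\ \rho^2\delta^{-2}\log m\}.
\]
The first bound is volumetric, and the second is the dual Sudakov inequality \cite{ptj}. Use these nets at the scales $\delta_j=2^{1-j}\rho$, starting with $\{v^*\}$ at $j=0$. The $j$th increment of the vector $(g_v(z_i))_i$ along the resulting chain has $\ell_\infty$ norm at most $3\delta_j$ and $\ell_1$ norm at most $2mY$. Its squared Euclidean norm is thus at most $6mY\delta_j$. For independent random signs $\sigma_i$, it follows that
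\[
E_\sigma\sup_{v\in\mathcal K}\Big|\frac1m\sum_i\sigma_ig_v(z_i)\Big|
\leqslant C\sum_{j\geqslant1}\sqrt{\frac{Y\delta_j\mathcal H(\delta_j)}m}
\leqslant C\sqrt{aY},\qquad a=\frac{\rho\sqrt n\log m}{m}.
\]
For the last step, split the sum at $\delta_j=\rho/\sqrt n$ and use $n\leqslant m$.

The same estimate holds for $|g_v|$. Symmetrization gives $EY\leqslant3+C\sqrt{aEY}$. Our choice of $m$ makes $a/\eps^2$ as small as we wish, so $EY\leqslant C$. A second symmetrization gives
\[
E\sup_{v\in\mathcal K}\Big|\frac1m\sum_ig_v(z_i)-Eg_v\Big|\leqslant C\sqrt a\leqslant\eps/10 .
\]
With probability at least $0.9$ the supremum is less than $\eps$. Then $\hat F>\hat F(v^*)$ on the boundary of $\mathcal K$, and by convexity the minimizer of $\hat F$ lies in $\mathcal K$.
\end{proof}

\subsection{Lower bound}
We need a well-conditioned sign matrix whose entries are signs of inner products that are nonzero integers.

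\begin{lemma}\label{lem:sign}
Let $k$ be odd and let $H$ be a Hadamard matrix of order $q$. Index rows and columns by pairs $(i,s)$, where $1\leqslant i\leqslant q$, $s\in\{\pm1\}^k$ and $s_1=1$. The matrix $Z$ with entries $H_{i'i}\operatorname{sign}(s^\top s')$ has order $r=q2^{k-1}$, and all its singular values are at least $\sqrt r/k^2$.
\end{lemma}
\begin{proof}
Since $Z$ is a Kronecker product, we may take $q=1$. Write $k=2t+1$. The characters of odd degree form an orthogonal eigenbasis, and the eigenvalues are $4^t$ times the Fourier coefficients of the majority function. By \cite[Theorem 5.19]{od}, the eigenvalue in degree $2i+1$ has absolute value $\binom{2t}t\binom ti/\binom{2t}{2i}$. Vandermonde's identity and log-concavity give $\binom{2t}{2i}\leqslant(t+1)\binom ti^2\leqslant k2^t\binom ti$. Also $\binom{2t}t\geqslant4^t/k$. So the absolute value is at least $2^t/k^2$.
\end{proof}

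\begin{theorem}\label{thm:hl}
If $n\geqslant C\Lambda$ and $\kappa\in\{0,1\}$, then $S_\kappa(n,\lambda,\eps)\geqslant cnm^*/\Lambda^{10}$.
\end{theorem}
\begin{proof}
Each of $m$ points of class 1 will carry a public address and about $n/2$ random signs. Class 2 selects the support vectors by their addresses, and the solution reveals the sum of their random parts.

\emph{Parameters.} Let $\eps'=C_1\eps\log^4(1/\eps)$ with $C_1$ large, and let $M=1/(16\lambda\eps')$. Let $q_0$, $B_0$ and $r$ be the largest powers of four satisfying
\[
q_0\leqslant\frac n{20\Lambda},\qquad B_0\leqslant\big(\eps'\log^2(1/\eps)\big)^{-2},\qquad r\leqslant\min\{M,q_0B_0\}.
\]
Write $r=qB$ with powers of four $1\leqslant q\leqslant q_0$ and $1\leqslant B\leqslant B_0$. Then $B=2^{k-1}$ with $k$ odd and $k\leqslant3\log(1/\eps)$. Put
\[
K=\lfloor\sqrt{M/r}\rfloor,\qquad m=Kr,\qquad p=\frac1{4m},\qquad G=\frac{p^2r}\lambda .
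\]
Since $M/4\leqslant K^2r\leqslant M$, we have
\begin{equation}\label{eq:par}
\eps'\leqslant G\leqslant4\eps',\qquad cm^*/\Lambda^9\leqslant m\leqslant e^\Lambda .
\end{equation}

\emph{Class 1.} Choose unit vectors $u_1,\dots,u_K$ in dimension $O(\Lambda)$ with pairwise inner products at most $1/2$. For $a\leqslant K$ and each index $(i,s)$ of Lemma \ref{lem:sign}, take the unit vector
\[
x_{a,i,s}=\tfrac12\big(1,\ u_a,\ e_i\otimes s/\sqrt k,\ \xi_{a,i,s}\big).
\]
Here $e_i$ is a coordinate vector of $\R^q$, and the $\xi$'s are independent and uniform in $\{\pm1/\sqrt{n'}\}^{n'}$, with $n'=\lfloor n/2\rfloor$. The four blocks fit in $\R^n$. Class 1 consists of these $m$ points and $m$ copies of the origin. Class 2 will also have $2m$ points, so each point has weight $p$.

\emph{Queries.} A query consists of a group $a$, a row $(i',s')$ of $Z$ and a sign $\tau$. There are $2m$ queries. Let $A$ be the set of points of group $a$ with $\tau H_{i'i}s^\top s'>0$. We have $r\Lambda/n\leqslant B$. By Hoeffding's inequality and a union bound, with probability at least $0.9$,
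\begin{equation}\label{eq:good}
\Big|\sum_{l\in A}\xi_l^\top\xi_j\Big|\leqslant1+C\sqrt{r\Lambda/n}\leqslant C_2\sqrt B
\end{equation}
for all queries and all points $j$. Put $\Gamma=C_2p\sqrt B/\lambda$ and
\[
w_0=2\Big(1+4k\Gamma,\ -4k\Gamma u_a,\ -\tau\Gamma\sqrt k\sum_iH_{i'i}\,e_i\otimes s',\ 0\Big).
\]
Then
\[
1-w_0^\top x_{a',i,s}=\Gamma\big(\tau H_{i'i}s^\top s'-4k(1-u_a^\top u_{a'})\big).
\]
This lies in $[\Gamma,k\Gamma]$ on $A$ and is at most $-\Gamma$ on the other addressed points. Moreover $\|w_0\|\geqslant2$, and for $c_0$ small enough,
\begin{equation}\label{eq:small}
\lambda\|w_0\|^2+p\sum_{j\in A}(1-w_0^\top x_j)\leqslant8\lambda+Ck^2G+Ck\sqrt B\,G\leqslant\frac14 .
\end{equation}

\emph{Class 2.} Let $\bar x_j$ be $x_j$ with its last block set to zero. Put
\[
P=\frac14+p|A|,\qquad x_0=\frac1P\Big(p\sum_{j\in A}\bar x_j-\lambda w_0\Big).
\]
We have $\|x_0\|\leqslant1$, because $\lambda\|w_0\|\leqslant1/4$. Class 2 has weight $P$ at $x_0$ and weight $1/2-P$ at $-w_0/\|w_0\|$. It depends on the query but not on the $\xi$'s.

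Let $w^*$ be $w_0$ with its last block replaced by $\frac p{2\lambda}\sum_{l\in A}\xi_l$. We claim that $(w^*,0)$ minimizes $F$ when (\ref{eq:good}) holds. Passing from $w_0$ to $w^*$ changes each $w^\top x_j$ by at most $\Gamma/4$. So the points of class 1 with positive loss are the origin and the points of $A$, and the others have margin greater than one. By (\ref{eq:small}), $-w^{*\top}x_0\leqslant1$. The other point of class 2 has margin $\|w_0\|>1$. Hence
\[
\Big(\lambda w^*-p\sum_{j\in A}x_j+Px_0,\ \ -\frac14-p|A|+P\Big)=0
\]
is a subgradient of $F$ at $(w^*,0)$, for either value of $\kappa$. This proves the claim.

\emph{Decoding.} An $\eps$-optimal output satisfies $\|w-w^*\|\leqslant\sqrt{2\eps/\lambda}$. It thus gives $\sum_{l\in A}\xi_l$ with error at most $\delta=2\sqrt{2\lambda\eps}/p$. Run $T=\lceil C\Lambda\rceil$ independent copies of a scheme of size $S$. With probability at least $0.9$, a strict majority of the outputs is $\eps$-optimal for every query. For each query choose an estimate that is within $2\delta$ of a strict majority of the estimates. Its error is at most $3\delta$.

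Let $\Xi_a$ be the $r\times n'$ matrix of the $\xi$'s in group $a$. Subtracting the estimates for $\tau=\pm1$ gives each row of $Z\Xi_a$ within $6\delta$. By Lemma \ref{lem:sign} and (\ref{eq:par}), we obtain $\Xi_a$ with squared Frobenius error at most
\[
36k^4\delta^2=288k^4\eps r/G\leqslant r/10 .
\]
A wrong sign contributes at least $1/n'$ to this error. Thus, with probability at least $0.8$, the $TS$ stored bits determine nine tenths of $mn'$ independent uniform signs. A Hamming ball of relative radius $1/10$ has at most $2^{mn'/2}$ elements. Hence $TS\geqslant mn'/2-1$, and (\ref{eq:par}) gives the result.
\end{proof}

\section{Summary size in fixed dimension}\label{sec:fixed}
\subsection{Upper bound for a regularized intercept}
Suppose that two measures $\mu,\hat\mu$ on the unit ball differ by at most $g$ on every wedge.  Integration over level sets shows that, for every halfspace $A$ and every vector $u$,
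\begin{equation}\label{eq:layer}
\Big|\int_Au^\top x\,d(\mu-\hat\mu)\Big|\leqslant2g\|u\| .
\end{equation}

\begin{theorem}\label{thm:fu}
For every fixed $n$, we have $S_1(n,\lambda,\eps)\leqslant C(\lambda\eps)^{-n/(n+1)}\Lambda^3$.
\end{theorem}
\begin{proof}
Any $j$ wedges divide $\R^n$ into $O(j^n)$ parts. By the theorem of Matou\v sek, Welzl and Wernisch \cite{mww}, each class therefore has a subset of $O(g^{-2n/(n+1)}\log^2(1/g))$ points that preserves the relative frequency of every wedge within $g$. For $n=1$ one takes quantiles. Store these subsets, weighted so that the class masses are preserved. Let $\hat F$ be their objective and $\hat v$ its minimizer.

The function $F-\hat F$ is piecewise linear, and by (\ref{eq:layer}) it is $6g$-Lipschitz. Since $\hat F$ is $\lambda$-strongly convex, the minimizer $v^*$ of $F$ satisfies
\[
F(\hat v)-F(v^*)\leqslant6g\|\hat v-v^*\|-\frac\lambda2\|\hat v-v^*\|^2\leqslant\frac{18g^2}\lambda .
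\]
Take $g=\sqrt{\lambda\eps/18}$.
\end{proof}

Such subsets can be maintained in one pass by merging and reducing, at the cost of a factor polylogarithmic in $N/g$; see \cite{bceg}.

\subsection{Lower bound based on rational points}
The hard instances have well separated points, yet most hyperplanes pass close to an unusually wide empty slab. Both properties come from the following standard fact.

\begin{lemma}\label{lem:dir}
Let $B\subset\R^n$ be a fixed bounded box, let $0<\delta<1$, and let $Q\geqslant2$ be an integer. Outside a set of measure $C_B\delta$, every point of $B$ is within $\ell_\infty$ distance $\delta^{-1}Q^{-1-1/n}$ of a rational point with common denominator at most $Q$.
\end{lemma}
\begin{proof}
For each $\theta$, Dirichlet's theorem gives $1\leqslant q\leqslant Q$ and an integer vector $p$ with $\|q\theta-p\|_\infty\leqslant Q^{-1/n}$. A given $q$ serves a subset of $B$ of measure at most $C_B/Q$. Discard the points served by some $q\leqslant\delta Q$.
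\end{proof}

\begin{proposition}\label{prop:hard}
For every large integer $H$ there are $m\asymp H^{n+1}$ and a family of at least $e^{cm}$ sets, each consisting of $m$ points of norm at most $1/10$, with the following property. For any two distinct members $X,X'$ there is a halfspace $A$ such that
\[
\big||X\cap A|-|X'\cap A|\big|\geqslant cm^{(n-1)/(2n)},\qquad
\dist(\partial A,X\cup X')\geqslant cm^{-2/(n+1)} .
\]
\end{proposition}
\begin{proof}
Put $h=H^{-1-1/n}$. Among the rational points of norm at most $1/10$ and denominator at most $H$, choose a maximal $h$-separated subset. By Lemma \ref{lem:dir}, its $Ch$-neighbourhood has volume at least $c$, so it has $\asymp h^{-n}$ points. Pair points within the cubes of a grid of side $C'h$, with $C'$ large. This gives $m\asymp h^{-n}$ disjoint pairs $\{x_j^+,x_j^-\}$ of diameter $O(h)$.

Let $\nu$ be the motion-invariant measure on halfspaces whose boundary meets the unit ball, normalized to mass one. Define $a(A)\in\R^m$ by $a_j(A)=1_A(x_j^+)-1_A(x_j^-)$. For $u\in\R^m$ put $\zeta=\sum_ju_j(\delta_{x_j^+}-\delta_{x_j^-})$. This signed measure has total mass zero, so Crofton's formula gives
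\[
\int(a^\top u)^2d\nu=-c\iint\|x-x'\|\,d\zeta\, d\zeta
=c'\int_0^\infty t^{-3/2}\iint e^{-t\|x-x'\|^2}d\zeta\,d\zeta\,dt .
\]
The inner integral is nonnegative because the Gaussian kernel is positive definite. For $t\geqslant C/h^2$ it is at least $\|u\|^2$, by separation and diagonal dominance. We obtain Alexander's estimate \cite{alex},
\begin{equation}\label{eq:alex}
\int(a^\top u)^2d\nu\geqslant c_1h\|u\|^2 .
\end{equation}

Next we move most hyperplanes into empty slabs. After permuting and reflecting coordinates, write $A=\{x_1+\theta^\top(x_2,\dots,x_n)>\gamma\}$ with $\|\theta\|_\infty\leqslant1$ and $|\gamma|\leqslant\sqrt n$. The measure $\nu$ has bounded density in these $n$ parameters. Fix a small constant $\delta$, and apply Lemma \ref{lem:dir} with $Q=\lceil\delta^{-2}H\rceil$. Outside an exceptional set of $\nu$-measure $C\delta$, the vector $(\theta,\gamma)$ is within $\delta h$ of a rational vector with denominator at most $Q$.

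Let $\ell$ be the corresponding rational affine function. At each of our points, its value is either nonpositive or at least $1/(QH)$. Hence the boundary of
\[
A'=\{\ell>1/(2QH)\}
\]
has distance at least $c/(QH)$ from all our points. Since $1/(QH)\leqslant\delta h$, the sets $A$ and $A'$ differ in the unit ball only within distance $C\delta h$ of $\partial A$. Put $a'(A)=a(A')$, and put $a'=0$ on the exceptional set. Then
\[
\int\|a-a'\|^2d\nu\leqslant C\delta hm .
\]
Indeed, a fixed point is within $C\delta h$ of $\partial A$ with probability $O(\delta h)$. On the exceptional set we use $\|a\|^2\leqslant Ch^{1-n}\leqslant Chm$, which holds because the pairs split by $\partial A$ lie in a slab of width $O(h)$.

For small $\delta$, this trace bound gives a subspace of dimension at least $m/2$ on which $\int((a-a')^\top u)^2d\nu\leqslant c_1h\|u\|^2/4$. By (\ref{eq:alex}), the quadratic form $\int(a'^\top u)^2d\nu$ then has at least $m/2$ eigenvalues that are at least $c_1h/4$. Let $\Pi$ be the projection onto their eigenspace.

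For independent uniform $\chi,\chi'\in\{\pm1\}^m$, we have $E\|\Pi(\chi-\chi')\|^2\geqslant m$. By the Hanson--Wright inequality \cite{rv}, this squared norm is at least $m/2$ except with probability $2e^{-cm}$. So there are $e^{c'm}$ sign vectors for which this holds pairwise. For any two of them, some $A'$ satisfies $|a(A')^\top(\chi-\chi')|\geqslant c\sqrt{hm}$.

Take $X_\chi=\{x_j^{\chi_j}:j\leqslant m\}$. The difference of the two counts in $A'$ is $a(A')^\top(\chi-\chi')/2$. Finally, $hm\asymp m^{(n-1)/n}$ and $QH\asymp m^{2/(n+1)}$.
\end{proof}

\begin{theorem}\label{thm:fl}
For every fixed $n$,
\[
S_1(n,\lambda,\eps)\geqslant\frac c\Lambda\min\big\{(\lambda\eps)^{-n/(n+1)},\ \eps^{-\alpha_n}\big\},\qquad
S_0(n,\lambda,\eps)\geqslant\frac c\Lambda\,\eps^{-\alpha_n}.
\]
\end{theorem}
\begin{proof}
Class 1 is a member $X$ of the family in Proposition \ref{prop:hard}, with equal weights of total $1/2$. Fix two members $X\neq X'$, and let $\bar\mu$ be the average of their measures. Write their halfspace as $A=\{\theta^\top x>\gamma\}$, where $\|\theta\|=1$ and necessarily $|\gamma|\leqslant1/10$. Passing to the opposite halfspace if needed, assume that $\bar\mu(A)\geqslant1/4$. Put
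\[
v_0=(w_0,b_0)=(-3\theta,\,1+3\gamma),\qquad
\beta=\bar\mu(A)-\lambda\kappa b_0,\qquad
x_0=\frac1\beta\Big(\int_Ax\,d\bar\mu-\lambda w_0\Big).
\]
For $\lambda\leqslant1/100$ we have $1/5\leqslant\beta\leqslant1/2$ and $\|x_0\|\leqslant1/2$. Class 2 has weight $\beta$ at $x_0$ and weight $1/2-\beta$ at $\theta$. Let $F_X,F_{X'}$ be the two objectives.

At $v_0$, the hinge argument of a point $x$ of class 1 is $3(\theta^\top x-\gamma)$. For class 2 it is $2+3\gamma-3\theta^\top x$, which is at least $1/5$ at $x_0$ and at most $-1/5$ at $\theta$. The definitions of $\beta$ and $x_0$ make the gradient of $F_X+F_{X'}$ vanish at $v_0$. So $v_0$ minimizes this sum.

On the other hand, the derivatives of $F_X$ and $F_{X'}$ in $b$ have absolute value at least $g=cm^{-(n+1)/(2n)}$ at $v_0$. No hinge argument changes sign when $b$ moves by at most $s=cm^{-2/(n+1)}$. Each objective can therefore be decreased from its value at $v_0$ by at least
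\[
D=\tfrac12g\min\{s,g/\lambda\}\quad(\kappa=1),\qquad D=gs\quad(\kappa=0).
\]
If $D>2\eps$, no point is $2\eps$-optimal for both objectives. Since $gs\asymp m^{-1/\alpha_n}$, we can ensure this with $m\asymp\min\{(\lambda\eps)^{-n/(n+1)},\eps^{-\alpha_n}\}$ for $\kappa=1$, and with $m\asymp\eps^{-\alpha_n}$ for $\kappa=0$.

When both classes have mass $1/2$, every $\eps$-optimal point has norm at most $C/\sqrt\lambda$. Round the positions and weights of class 2 to precision $c\eps\sqrt\lambda$, keeping its mass. The objectives change by at most $\eps/2$ on this region, so their sets of $\eps$-optimal points are disjoint. There are now at most $e^{C\Lambda}$ possibilities for class 2. By repeating points, all the datasets can be given the same class sizes $N_1=N_2\leqslant e^{C\Lambda}$.

Run $T=\lceil C\Lambda\rceil$ independent copies of a scheme of size $S$. With probability at least $1/2$, a strict majority of the outputs is $\eps$-optimal for each of these possibilities for class 2. Fix the random bits so that this holds for at least half of the sets $X$. Two such sets cannot have the same $T$ summaries, since otherwise one output would be $\eps$-optimal for both. Hence $2^{TS}\geqslant e^{cm}/2$.
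\end{proof}

The first term of the minimum is the smaller one exactly when $\lambda\geqslant\eps^{(n-1)^2/(n^2+6n+1)}$. In that range, and also for fixed $\lambda$, Theorems \ref{thm:fu} and \ref{thm:fl} match up to powers of $\Lambda$.

\subsection{A matching upper bound for a free intercept}
With a free intercept, $F$ can be linear in $b$ across an empty slab. The mass on each side of a wide empty slab must then be known very accurately. This motivates the following definition.

Two measures $\mu,\hat\mu$ on the unit ball are \emph{$(g,\eta)$-close} if they differ by at most $g$ on every wedge and
\begin{equation}\label{eq:close}
\hat\mu\{\ell>\sigma\}\leqslant\mu\{\ell>0\}+\eta/\sigma,\qquad
\mu\{\ell>\sigma\}\leqslant\hat\mu\{\ell>0\}+\eta/\sigma
\end{equation}
for all $0<\sigma\leqslant1$ and all affine $\ell$ with $\|\nabla\ell\|_\infty\leqslant1$. Under successive approximations, the errors $g$ add. So do the quantities $\sqrt\eta$, as one sees by splitting $\sigma$ in proportion to them.

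\begin{lemma}\label{lem:opt}
Let $\kappa=0$ and $0<\eta\leqslant1/2$. Suppose that $\hat\mu_k$ is finitely supported and $(g,\eta)$-close to $\mu_k$ for $k=1,2$. If $\hat v$ minimizes the corresponding objective $\hat F$ on $\Omega$, then
\[
F(\hat v)-\min F\leqslant C\big(g^2/\lambda+R\eta\big)\log(1/\eta).
\]
\end{lemma}
\begin{proof}
Let $v^*\in\Omega$ minimize $F$, and write $v^*-\hat v=(u,\delta)$. Put $f(t)=F(\hat v+t(u,\delta))$, and define $\hat f$ likewise. Then $\hat f'\geqslant0$ almost everywhere on $(0,1)$.

Let $A_{k,t}$ be the set where the hinge argument of class $k$ is positive at time $t$. The derivative of this argument is $d_k(x)=-y_k(u^\top x+\delta)$. For almost every $t$,
\begin{equation}\label{eq:der}
f'(t)\geqslant f'(t)-\hat f'(t/2)=\frac{\lambda t}2\|u\|^2+I_1+I_2,
\end{equation}
where
\[
I_k=\int_{A_{k,t}\triangle A_{k,t/2}}|d_k|\,d\mu_k+\int_{A_{k,t/2}}d_k\,d(\mu_k-\hat\mu_k).
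\]
If $|\delta|\leqslant2\|u\|$, then (\ref{eq:layer}) gives $I_k\geqslant-4g\|u\|$.

Otherwise $d_k$ has constant sign and $|d_k|\geqslant|\delta|/2$ on the unit ball. Put $M=\mu_k(A_{k,t}\triangle A_{k,t/2})$ and $\sigma=t|\delta|/(4R)\leqslant1$. Between times $t/2$ and $t$, the hinge argument divided by $R$ moves by at least $\sigma$, in the same direction at every point. Apply the first inequality of (\ref{eq:close}) if $d_k>0$, and the second if $d_k<0$. In both cases,
\[
-y_k\delta\,(\mu_k-\hat\mu_k)(A_{k,t/2})\geqslant-|\delta|\min\{g,\,M+\eta/\sigma\}.
\]
Consequently
\[
I_k\geqslant(|\delta|-\|u\|)M-2g\|u\|-|\delta|\min\{g,M\}-4R\eta/t\geqslant-3g\|u\|-4R\eta/t .
\]
Substitute in (\ref{eq:der}) and minimize over $\|u\|$. This gives $f'(t)\geqslant-(32g^2/\lambda+8R\eta)/t$. Use this bound on $[\eta,1]$ and the bound $|f'|\leqslant CR$ on $[0,\eta]$, and integrate.
\end{proof}

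For the rest of this subsection, let $3\leqslant n\leqslant5$. For a large integer $m$ put
\[
h=m^{-1/n},\qquad s=m^{-2/(n+1)},\qquad g=\sqrt{h/m}.
\]
Then $g\leqslant s$ and $gs=m^{-1/\alpha_n}\geqslant m^{-2}$. The letter $L$ denotes a factor $C\log^Cm$ that may change from line to line. Let $\Phi_t$ and $\varphi_t$ be the distribution function and the density of the normal law $N(0,t^2)$.

Let $\mathcal A$ be the set of affine functions
\[
\ell(x)=x_1+\theta^\top(x_2,\dots,x_n)-\gamma,\qquad\|\theta\|_\infty\leqslant1,\quad|\gamma|\leqslant n+3 .
\]
We identify $\ell$ with $(\theta,\gamma)\in\R^n$. For a measure $\mu$, put $D_\sigma(\ell)=\int\varphi_\sigma(\ell(x))\,d\mu(x)$. This is the density of $\mu$ near the hyperplane $\{\ell=0\}$. The next lemma shows that halfspaces whose boundaries have low density are well approximated by a space of small dimension.

\begin{lemma}\label{lem:rank}
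Let $\mu$ be a measure of mass at most one on the unit ball, let $\nu$ be a probability measure on $\mathcal A$, and let $s\leqslant\sigma\leqslant1$. There is a space $V$ of functions with $\dim V\leqslant Lm$ such that
\[
\int\dist^2_{L^2(\mu)}(\Phi_\sigma\circ\ell,V)\,d\nu(\ell)\leqslant Lh\Big(\int D_\sigma\,d\nu+\frac{s^2}{\sigma^2}\Big).
\]
\end{lemma}
\begin{proof}
Take nested grids of sides $\sigma,2\sigma,4\sigma,\dots$, ending with the first side that is at least $h$. Let $r(x)$ be the largest side for which the cube containing $x$ has $\mu$-mass at most $1/m$. If there is none, put $r(x)=\sigma$. The set $\{r(x)=r\}$ is covered by $O(m)$ cubes of side $r$. For the last side this follows from a volume count. For the other sides, the parent cubes have mass greater than $1/m$. Define $r(\ell)$ from $\nu$ in the same way.

The values of $r(x)$ and $r(\ell)$ divide the pairs $(x,\ell)$ into $O(\log^2m)$ product blocks. Fix a block, let $r$ be the smaller of its two values, and let $\mu',\nu'$ be the restricted measures.

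One of the two variables ranges over $O(m)$ cubes of side $r$. On each such cube, $\Phi_r(\ell(x))$ is within $m^{-2}$ of its Taylor polynomial of degree $O(\log m)$ in that variable, because $\|\Phi_1^{(j)}\|_\infty\leqslant\sqrt{j!}$. Thus $\Phi_r(\ell(x))$ is within $m^{-2}$ of a kernel of rank at most $Lm$ on the block. Let $V$ be spanned by the $x$-factors of these kernels, over all blocks.

It remains to bound the error of replacing $\Phi_\sigma$ by $\Phi_r$. There is none if $r=\sigma$. If $r>\sigma$, then $r\leqslant2h$, and both $\mu'$ and $\nu'$ give mass at most $1/m$ to each grid cube of side at most $r$. Since $(\Phi_\sigma-\Phi_r)^2\leqslant Cr\varphi_r$, the squared error on the block is at most $ChJ(r)$, where
\[
J(t)=\iint\varphi_t(\ell(x))\,d\mu'(x)\,d\nu'(\ell).
\]
We claim that, for every grid side $t<r$,
\begin{equation}\label{eq:hl}
|J(2t)-J(t)|\leqslant Ct^{-(n+1)/2}/m=C(s/t)^{(n+1)/2}.
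\end{equation}
Since $n\geqslant3$, summation gives $J(r)\leqslant J(\sigma)+Cs^2/\sigma^2$. The values $J(\sigma)$ add up to at most $\int D_\sigma d\nu$ over the blocks. So the claim implies the lemma.

To prove (\ref{eq:hl}), put $U(\theta,\gamma)=\int(\varphi_{2t}-\varphi_t)(\ell(x))\,d\mu'(x)$. For a multi-index $\beta$ with $|\beta|\leqslant n$,
\[
t^{|\beta|}\partial^\beta U=\pm\int\psi(\ell(x))\,q(x)\,d\mu'(x),
\]
where $q$ is a monomial and $\psi=t^{|\beta|}(\varphi_{2t}-\varphi_t)^{(|\beta|)}$. Since $n\leqslant5$, the Fourier transform of $\psi$ satisfies
\[
|\hat\psi(\tau)|\leqslant C|t\tau|^{2+|\beta|}e^{-t^2\tau^2/2}\leqslant C|t\tau|^{(n-1)/2}e^{-t^2\tau^2/4}.
\]
Apply Plancherel's identity in $\gamma$. Then substitute $\omega=\tau(1,\theta)$, whose Jacobian is $|\tau|^{n-1}$. Integrating over $\|\theta\|_\infty\leqslant2$ and $\gamma\in\R$, we get
\begin{align*}
\iint|t^{|\beta|}\partial^\beta U|^2\,d\theta\,d\gamma
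&\leqslant Ct^{n-1}\int e^{-ct^2\|\omega\|^2}|\widehat{q\mu'}(\omega)|^2\,d\omega\\
&\leqslant\frac Ct\iint e^{-c'\|x-x'\|^2/t^2}d\mu'(x)\,d\mu'(x')\leqslant\frac C{tm}.
\end{align*}
On a cube of side $t$, Sobolev's inequality bounds $\sup|U|^2$ by $Ct^{-n}\sum_{|\beta|\leqslant n}\int|t^{|\beta|}\partial^\beta U|^2$. Each grid cube has $\nu'$-mass at most $1/m$. Hence $\int U^2d\nu'\leqslant Ct^{-n-1}m^{-2}$, and (\ref{eq:hl}) follows by the Cauchy--Schwarz inequality.
\end{proof}

We use two published results to turn this approximation into a smaller dataset. By \cite{cw}, any $m$ points of $\R^n$ can be ordered so that every halfspace splits $O(m^{1-1/n})$ consecutive pairs. By \cite{lm}, if $a_j\in\R^M$ and $t_j\geqslant0$ satisfy $\sum_je^{-t_j^2/16}\leqslant M/16$, then there is $\chi\in[-1,1]^M$ with $|a_j^\top\chi|\leqslant t_j\|a_j\|$ for all $j$ and with at least $M/2$ coordinates equal to $\pm1$.

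\begin{lemma}\label{lem:half}
Let $\mu$ have $m$ atoms in the unit ball and mass at most one. There is a measure $\hat\mu$ of the same mass, supported on at most $7m/8$ of these atoms, that is $(Lg,Lgs)$-close to $\mu$.
\end{lemma}
\begin{proof}
Let $I$ index the lightest $\lceil m/2\rceil$ atoms $x_i$. Their weights satisfy $p_i\leqslant2/m$. To a function $f$ associate the row $(p_if(x_i))_{i\in I}$. We construct a subspace of $\R^I$ that is close to two families of rows.

The first family consists of the polynomially many rows of wedge indicators. Order $I$ as in \cite{cw} and cut it into consecutive groups of at most $100$ points, all but the last being full. Let $V_1$ be spanned by the rows of the group indicators. A wedge splits $O(m^{1-1/n})$ groups, so its row is within $Cg$ of $V_1$.

The second family consists of the rows of $\Phi_\sigma\circ\ell$. Put $m_0=\lfloor m/\log^{C_3}m\rfloor$ with $C_3$ large. Let $\sigma$ range over the dyadic numbers in $[m_0^{-2/(n+1)},1]$. Let $\ell$ range over an $m^{-5}$-net of $\mathcal A$ and its images under permutations and reflections of coordinates. Divide these rows into $O(\log^2m)$ classes according to the coordinate change, the value of $\sigma$, and the dyadic size $B$ of $D_\sigma(\ell)+s^2/\sigma^2$.

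Fix a class and apply Lemma \ref{lem:rank} with $m_0$ in place of $m$. For every distribution on its rows, we obtain a subspace of dimension at most $r_0=Cm_0\log^Cm$ whose mean squared distance from the rows is at most $(2/m)LhB\leqslant Lg^2B$. Here the exponent in $r_0$ does not depend on $C_3$. By the minimax theorem, there is a matrix $0\preceq W\preceq\mathrm{Id}$ with $\operatorname{tr}W\leqslant r_0$ such that $a^\top(\mathrm{Id}-W)a\leqslant Lg^2B$ for every row $a$ of the class. The eigenvectors of $W$ with eigenvalue above $1/2$ span a subspace of dimension at most $2r_0$. Every row of the class has squared distance at most $2Lg^2B$ from it.

Let $V_0$ be the sum of $V_1$ and all these subspaces. For large $C_3$, we have $\dim V_0\leqslant|I|/32$. Apply \cite{lm} with threshold zero to a basis of $V_0$, and with threshold $C\sqrt{\log m}$ to the projections of all rows onto $V_0^\perp$. Changing the sign of $\chi$ if necessary, we have $\chi_i=-1$ for at least $m/8$ indices.

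Define $\hat\mu$ by replacing $p_i$ with $p_i(1+\chi_i)$ for $i\in I$. The mass is unchanged because $(p_i)_i\in V_1$. Wedges have error at most $Lg$. Moreover,
\begin{equation}\label{eq:smooth}
\Big|\int\Phi_\sigma(\ell)\,d(\hat\mu-\mu)\Big|\leqslant Lg\big(\sqrt{D_\sigma(\ell)}+s/\sigma\big).
\end{equation}
This extends from the net to all of $\mathcal A$ and its images, because $\Phi_\sigma$ and $\varphi_\sigma$ are $O(m)$-Lipschitz.

It remains to verify (\ref{eq:close}) with $\eta=Lgs$ at a given shift $\sigma_0\in(0,1]$. By rescaling and equality of masses, we may assume that $\|\nabla\ell\|_\infty=1$ and $|\ell(0)|\leqslant n+2$. If $\sigma_0\leqslant Ls$, the wedge bound suffices. Otherwise choose an admissible dyadic $\sigma\asymp\sigma_0/\sqrt{\log m}$ with $\Phi_\sigma(-\sigma_0/3)\leqslant m^{-2}$. Put $T(t)=\int\Phi_\sigma(\ell-t)\,d\mu$, and define $\hat T$ from $\hat\mu$. For $t\in[\sigma_0/3,2\sigma_0/3]$,
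\[
\mu\{\ell>\sigma_0\}-m^{-2}\leqslant T(t)\leqslant\mu\{\ell>0\}+m^{-2},
\]
and the same holds for $\hat T$ and $\hat\mu$.

On this interval, the function $M(t)=T(\sigma_0/3)-T(t)+m^{-2}$ takes values in $[m^{-2},2]$ and has derivative $D_\sigma(\ell-t)$. The mean value theorem for $\log M$ gives a point $t$ with $D_\sigma(\ell-t)\leqslant LM(t)/\sigma_0$. At this point, (\ref{eq:smooth}) yields
\[
\hat T(t)\leqslant T(t)+Lg\sqrt{M(t)/\sigma_0}+Lgs/\sigma_0\leqslant T(t)+M(t)+L(g^2+gs)/\sigma_0 .
\]
Since $g\leqslant s$ and $m^{-2}\leqslant gs$, the right side is at most $T(\sigma_0/3)+Lgs/\sigma_0$. This gives the first inequality of (\ref{eq:close}). The second follows in the same way, using $M(t)=T(t)-T(2\sigma_0/3)+m^{-2}$ and the lower bound on $\hat T$ from (\ref{eq:smooth}).
\end{proof}

\begin{theorem}\label{thm:free}
For $n\in\{3,4,5\}$,
\[
S_0(n,\lambda,\eps)\leqslant\Lambda^C\big((\lambda\eps)^{-n/(n+1)}+(\eps\sqrt\lambda)^{-\alpha_n}\big).
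\]
In particular, for these $n$ and fixed $\lambda$, the optimal size is $\eps^{-\alpha_n}$ up to powers of $\log(1/\eps)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:half} to each class repeatedly, until at most $m$ atoms remain. The support sizes decrease geometrically, so the sums of the wedge errors and of the square roots of the second errors are dominated by their last terms. The result is $(Lg,Lgs)$-close to the class. Rounding the weights down to multiples of $m^{-4}$ preserves this property. The summary then takes $O(m(\Lambda+\log m))$ bits.

By Lemma \ref{lem:opt}, the decoded classifier has excess at most
\[
L\big(\lambda^{-1}m^{-(n+1)/n}+\lambda^{-1/2}m^{-1/\alpha_n}\big).
\]
Choosing $m$ to make this at most $\eps$ proves the upper bound. The last assertion follows from Theorem \ref{thm:fl} and $\alpha_n>n/(n+1)$.
\end{proof}

\section{Conclusion}\label{sec:cons}
We have determined, up to logarithmic factors, how far the classes of a soft-margin SVM can be compressed separately in three regimes of small $\lambda$ and $\eps$. With a regularized intercept and dimension at least $C\log(1/(\lambda\eps))$, a uniform sample is optimal, and its required size changes form at $n=\eps/\lambda$. With a regularized intercept and fixed $n$ and $\lambda$, the exponent of $1/\eps$ is $n/(n+1)$. With a free intercept, fixed $\lambda$ and $n=3,4,5$, the exponent is $\alpha_n$.

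Some cases remain open. For a regularized intercept, our bounds do not match in fixed dimension when $\lambda$ is far below $\eps^{(n-1)^2/(n^2+6n+1)}$, and we do not treat dimensions that grow more slowly than $\Lambda$. For a free intercept, the lower bounds hold both in every fixed dimension and in high dimension, but our matching upper bound requires $3\leqslant n\leqslant5$. Finally, the lower bounds concern summaries formed without access to the opposite class. They do not restrict methods that return to the data to adjust their core sets after comparing the two classes.

\end{document}
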